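# A short proof of Σ₂ᵖ-completeness for Nash equilibria in linear integer programming games

Claude

*Autonomous unpublished manuscript*

**Abstract**

Carvalho, Lodi and Pedroso classified the existence of pure and of mixed Nash equilibria in integer programming games as $\Sigma_2^p$-complete. We obtain both hardness results from one two-player construction with linear payoffs and constant-size coefficients, verified in a few lines. We prove membership in $\Sigma_2^p$ for linear payoffs over arbitrary rational mixed-integer strategy sets and, in the pure case, for bounded all-integer games with any polynomial-time payoffs. Membership needs some restriction: with polynomial payoffs and unbounded variables, both problems are undecidable.

**Keywords—** Integer programming games; Nash equilibria; Polynomial hierarchy.

## 1 Introduction

In an *integer programming game* (IPG), every player solves a mixed-integer program whose objective depends on the choices of the others. Such a game need not have a *Nash equilibrium* (NE). The main result of Carvalho, Lodi and Pedroso [5, Theorems 1 and 2] is that recognizing the games with a pure NE, and those with a NE, is $\Sigma_2^p$-complete, already for two players with linear payoffs.

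Our purpose is to simplify the proof. In our reduction, one player suggests a partial truth assignment. The other is paid for staying close to the suggestion, and may switch on a bit if her own assignment satisfies a given formula. If every partial assignment can be completed, that bit is always at her disposal, and the game collapses to a two-variable game that visibly lacks the required equilibrium.

This proves the hardness statements of [5] in full. The membership statements cannot hold for every game allowed by the definition in [5], as Example 3 shows. We prove them for all linear IPGs and, for pure equilibria, for all bounded all-integer IPGs. These classes contain the games used in the reductions of [5].

Sections 1.1 and 1.2 give the terminology and the two small games we need. Section 2 compares our argument with earlier ones. The proofs occupy Section 3, and Section 4 closes with an open question.

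### 1.1 Definitions and notation

An IPG has players $M=\{1,\dots,m\}$. Player $p$ chooses a point of
$$X^p=\{x^p\in\mathbb R^{n_p}: A^px^p\le b^p,\ \ x^p_i\in\mathbb Z\text{ for } i=1,\dots,B_p\},$$
where the data are rational and any sign constraints are among the inequalities. She maximizes a continuous payoff $\Pi^p(x^p,x^{-p})$, computable in polynomial time, where $x^{-p}$ lists the choices of her opponents.

A *mixed strategy* $\sigma^p$ is a Borel probability measure on $X^p$. Players randomize independently and evaluate payoffs in expectation. A profile $\sigma$ is a NE if
$$\Pi^p(\sigma)\ge \Pi^p(x^p,\sigma^{-p})\qquad\text{for all } p\in M,\ x^p\in X^p, \tag{1}$$
where the expectations must exist and be finite. It is *pure* if each $\sigma^p$ is concentrated on one point.

We call an IPG *finite* if all variables are integer and all the $X^p$ are bounded. We call it *linear* if
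$$\Pi^p(x^p,x^{-p})=c^p(x^{-p})^{\top}x^p \tag{2}$$
for affine maps $c^p$ given by rational coefficients. The *size* of a rational number or vector is the length of its binary encoding.

A problem belongs to $\Sigma_2^p$ if its YES instances are described by a condition $\exists a\,\forall b\ P(a,b)$, with $a,b$ of polynomial size and $P$ decidable in polynomial time.

### 1.2 Examples

In both games below, player 1 chooses $w$ and receives $(2t-1)w$, while player 2 chooses $t\in\{0,1\}$.

**Example 1 (No pure NE).** Let $w\in\{0,1\}$ and pay player 2 the amount $(1-2w)t$. The best responses are $w=t$ and $t=1-w$, which are incompatible. This is matching pennies.

**Example 2 (No NE).** Let $w\in\mathbb N=\{0,1,\dots\}$ and pay player 2 the amount $t$. She must play $t=1$, and then the payoff of player 1 is unbounded.

Both games acquire the equilibrium $w=t=0$ if something deters player 2 from choosing $t=1$.

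## 2 Literature review

The two proofs in [5] start from two different bilevel knapsack problems. The authors later noted that one direction of the mixed case seems incomplete, and replaced the reduction [6, Theorem 9 of the arXiv version]. The replacement first appeared in Carvalho's note [2], and it is the simplest earlier proof for mixed equilibria that we know.

That proof starts from Subset-Sum-Interval, whose own hardness requires an arithmetic encoding of quantified formulas. One player is induced to copy the other's number by a quadratic term with a large multiplier. Linear payoffs are then recovered by a binary expansion and McCormick inequalities. We keep two ideas from [2, 5, 6]: one player steers the other toward a witness, and a bit activates an unbounded variable. We dispense with the intermediate number problem, the large multiplier, the quadratic term and its linearization.

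For pure equilibria, further reductions from number problems appear in [3, 7]. The analogous theorems for Boolean games and circuit games are proved in [1, 14], and matching pennies is a familiar device in that literature. Those models do not require linear payoffs.

The construction closest to ours comes from bilevel optimization. Following Jeroslow [9], Sugishita and Carvalho [17] use clause inequalities switched on by a bit. For a pricing problem they add a copy of the leader's assignment with a Hamming penalty [17, equation (15)]. Our player 2 has the feasible set of their follower and essentially the same objective. What we add is that this follower, coupled to Examples 1 and 2, settles both simultaneous problems, with no device needed to stop the first player from randomizing.

The membership argument of [5], to which [6] refers, reads (1) as an $\exists\forall$ formula without bounding the sizes of the strategies. We supply the bound by combining two known ideas: passing to convex hulls [3, 4] and guessing supports [12]. Similar size arguments serve for bilevel programs in [17]. Duguet *et al.* [8] show that a linear game with a pure NE has a rational one.

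## 3 Existence of Nash equilibria

We first explain why the theorems below name a class of games. Undecidability of this kind is known for games on the integers; see Prasad [13].

**Example 3 (Unrestricted IPGs).** Let $f$ be an integer polynomial in $n$ variables, with exponents written in unary. A single player maximizes $w\,(1-f(x)^2)$ over $(x,w)\in\mathbb N^{n+1}$. This is an IPG in the sense of [5]. If $f$ has no zero in $\mathbb N^n$, the payoff is never positive and the origin is a pure NE. Otherwise the payoff is unbounded and there is no NE. By Matiyasevich's theorem [10], no algorithm decides whether $f$ has a zero in $\mathbb N^n$. Hence, for unrestricted IPGs, both existence problems are undecidable and lie outside $\Sigma_2^p$.

Section 3.1 states the theorems and gives the reduction. Section 3.2 proves membership.

### 3.1 Complexity of the existence of NE

**Theorem 1** *For IPGs that are linear or finite, existence of a pure NE is $\Sigma_2^p$-complete. Hardness holds for two-player linear games with binary variables and integer data of absolute value at most 3.*

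*Proof.* Membership is shown in Lemma 2. For hardness we use the basic $\Sigma_2^p$-complete problem of Stockmeyer [16] and Wrathall [18].

> **Quantified Satisfiability - QS**
>
> INSTANCE A Boolean formula $\varphi(u,y)$ in conjunctive normal form, with at most three literals per clause, in variables $u\in\{0,1\}^n$ and $y\in\{0,1\}^k$.
>
> QUESTION Is there a $u$ such that $\varphi(u,y)$ is false for every $y$?

We build a game with two parameters, a set $D$ and a number $\kappa$. For this theorem, $D=\{0,1\}$ and $\kappa=2$.

- Player 1 chooses $s\in\{0,1\}^n$ and $w\in D$.
- Player 2 chooses a binary vector $(u,y,t)$ of dimension $n+k+1$ subject to
$$\sum_{\ell\in C}\ell\ \ge\ t\qquad\text{for every clause } C \text{ of }\varphi, \tag{3}$$
where a negated variable $\neg v$ is read as $1-v$. Thus $t=0$ is always allowed, and $t=1$ is allowed exactly when $\varphi(u,y)$ is true.
- With $h(s,u)=\sum_i(s_i+u_i-2s_iu_i)$ denoting Hamming distance, the payoffs are
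$$\Pi^1=(2t-1)\,w,\qquad \Pi^2=(1-\kappa w)\,t-h(s,u). \tag{4}$$

Player 2 has no influence on the term $\sum_i s_i$. Deleting it preserves the equilibria and gives a game of the form (2) with data as claimed. We show that a pure NE exists if and only if QS has answer YES.

(Proof of if). Let $u^*$ be such that $\varphi(u^*,y)$ is false for all $y$. At $(s,w)=(u^*,0)$ and $(u,y,t)=(u^*,0,0)$, both players receive 0. A deviation of player 1 yields $-w\le0$. A deviation of player 2 yields $t-h(u^*,u)\le 0$, because $t=1$ requires $u\ne u^*$. So this profile is a pure NE.

(Proof of only if). Suppose that the answer is NO. Then player 2 can give $t$ either value without changing $u$, by adjusting $y$. As in Example 1, a pure NE would satisfy both $t=1-w$ and $w=t$, which is impossible. □

Changing the two parameters takes care of mixed strategies.

**Theorem 2** *For linear IPGs, existence of a NE is $\Sigma_2^p$-complete. Hardness holds for two-player games with integer data of absolute value at most 3, in which one variable ranges over $\mathbb N$ and all others are binary.*

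*Proof.* Membership is shown in Lemma 2. For hardness, take the game (3)–(4) with $D=\mathbb N$ and $\kappa=0$.

(Proof of if). The argument above did not depend on $\kappa$ or on an upper bound for $w$. So a YES instance still gives a pure NE.

(Proof of only if). Suppose that the answer is NO. For each strategy $(u,y,0)$ of player 2 there is a feasible $(u,y',1)$, which earns exactly 1 more against every strategy of player 1. Hence, in a NE, $t=1$ with probability one. As in Example 2, player 1 then earns $w$ from $(s,w)$. This is unbounded, contradicting (1). □

In particular, both problems are $\Sigma_2^p$-hard for general IPGs, even when the data are written in unary.

### 3.2 Conditions for membership in $\Sigma_2^p$

Whenever it suffices to consider profiles and deviations of polynomial size, (1) is itself a $\Sigma_2^p$ condition, whatever the payoffs. This is the argument of [5]. To obtain size bounds we use the standard quantitative form of Meyer's theorem [11], whose proof we recall.

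**Lemma 1** *There is a polynomial $q$ with the following property. Let $S\subseteq\mathbb R^d$ be defined by a finite rational system $Az\le b$, with entries of size at most $L$, and by integrality of some coordinates. Among the rational vectors of size at most $q(d+L)$, let $V$ consist of those in $S$, and $R$ of those satisfying $Ar\le0$. Then*
$$\operatorname{conv}S=\operatorname{conv}V+\operatorname{cone}R .$$
*In particular, if $S$ is nonempty, it has a point of size at most $q(d+L)$, however many inequalities there are.*

*Proof.* By [15, Theorem 10.2], $\{z:Az\le b\}=\operatorname{conv}U+\operatorname{cone}R_0$ for finite sets $U,R_0$ of vectors of size polynomial in $d+L$. Scale the vectors of $R_0$ to be integral. By Carathéodory's theorem, any $z\in S$ is a point of $\operatorname{conv}U$ plus a sum of at most $d$ terms $\mu_jr_j$, with $\mu_j\ge0$ and $r_j\in R_0$.

The point $z'=z-\sum_j\lfloor\mu_j\rfloor r_j$ lies in $S\cap[-K,K]^d$, for an integer $K$ of polynomial size. The points of this set that share the integer-constrained coordinates of $z'$ form a polytope, whose vertices have polynomial size by Cramer's rule. This gives "$\subseteq$". For "$\supseteq$", each $r\in R$ has an integral positive multiple, so it is a recession direction of $\operatorname{conv}S$. □

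**Lemma 2** *Existence of a pure NE is in $\Sigma_2^p$ for finite IPGs. Existence of a pure NE and existence of a NE are in $\Sigma_2^p$ for linear IPGs. The number of players is arbitrary.*

*Proof.* Put $P^p=\operatorname{conv}X^p$, and let $V^p,R^p$ be the sets that Lemma 1 gives for $X^p$. In a finite IPG, every strategy is an integer point of $\operatorname{conv}V^p$. It therefore has polynomial size, and (1) is the required condition.

Now let the game be linear. Call $x\in\prod_pP^p$ *stable* if each $x^p$ maximizes $c^p(x^{-p})^\top z$ over $z\in P^p$. By (2) and independence, expected payoffs depend only on the means of the mixed strategies, and the possible means for player $p$ are the points of $P^p$. So a NE exists exactly when a stable point exists.¹ The pure NE are the stable points that meet the integrality requirements.

Let $G^p=(V^p\times\{1\})\cup(R^p\times\{0\})$, so that $z\in P^p$ if and only if $(z,1)\in\operatorname{cone}G^p$. We claim that $x$ is stable if and only if, for each $p$, there are a set $S^p\subseteq G^p$ with $|S^p|\le n_p+1$ and numbers $\pi^p,\lambda^p_g$ such that
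$$(x^p,1)=\sum_{g\in S^p}\lambda^p_g\,g,\qquad\lambda^p\ge0, \tag{5}$$
$$\big(c^p(x^{-p}),-\pi^p\big)^{\top}g\le0\quad\text{for all } g\in G^p,\quad\text{with equality for } g\in S^p. \tag{6}$$
Indeed, (5) and (6) imply that $c^p(x^{-p})^\top z\le\pi^p$ on $P^p$, and that $x^p$ is a point of $P^p$ attaining this bound. Conversely, let $x$ be stable and set $\pi^p=c^p(x^{-p})^\top x^p$. Optimality gives the inequalities in (6). Carathéodory's theorem gives (5) with at most $n_p+1$ terms, all with positive coefficients. The linear form in (6) vanishes at $(x^p,1)$, so it vanishes at each of these terms.

For fixed sets $S^p$, (5)–(6) is a linear system in polynomially many unknowns $(x,\lambda,\pi)$, with coefficients of polynomial size. For the pure problem, add the integrality requirements on $x$. By Lemma 1, if the system has a solution, it has one of polynomial size.

Thus the desired equilibrium exists if and only if *there are* sets $S^p\subseteq G^p$ and a vector $(x,\lambda,\pi)$, all of polynomial size, that satisfy (5), any integrality requirements, and (6) *for all* $p$ and $g\in G^p$. The elements of $G^p$ have polynomial size and are recognizable in polynomial time, so this is a $\Sigma_2^p$ condition. □

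¹ This remains true if a strategy in a NE $\sigma$ has no mean. Let $F^j$ be the space of $\sigma^j$-integrable linear forms. The mean of an integrable random vector lies in the convex hull of its range. Applying this to a basis of $F^j$ gives $x^j\in P^j$ with $f(x^j)=\int f\,d\sigma^j$ for all $f\in F^j$. For $z\in X^p$, the integrable function $\Pi^p(z,\cdot)$ is a constant plus one linear form per opponent $j$, and Fubini's theorem puts that form in $F^j$. Hence $\Pi^p(z,\sigma^{-p})=c^p(x^{-p})^\top z$. By Fubini's theorem again, this form in $z$ lies in $F^p$, and $\Pi^p(\sigma)=c^p(x^{-p})^\top x^p$. So $x$ is stable.

## 4 Conclusions and further directions

The clause inequalities (3) and the two payoffs (4) suffice to make both existence problems $\Sigma_2^p$-hard, without large numbers. The matching upper bound holds for linear IPGs and, in the pure case, for finite IPGs. It fails for IPGs in general.

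We have not determined the exact complexity when a payoff may be quadratic in the player's own variables and these are continuous or unbounded. Hardness carries over, but the proof of Lemma 2 does not: such a game can have pure equilibria all of which are irrational [8]. It would be interesting to know which of these games still have their existence problems in $\Sigma_2^p$.
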